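# Partitioned Sampling Is Within a Polylogarithmic Factor of Every One-Round Unbiased Poll in Undirected Voter Models with Polynomially Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned sampling estimates a population's average opinion by grouping correlated people and interviewing one person per group. Huang, Li and Chen proposed it for the voter model with innate opinions and asked for the best partition. We ask whether any other poll can do much better. The competitor may know the whole model, use any sampling design and apply any nonlinear estimator. It must be unbiased and must choose its interviewees before hearing their answers.

On every undirected network of $n$ people, we prove that partitioned sampling with $O(r\log^4 n\,\log^4(nW))$ interviews has no larger expected variance than any such poll with $r$ interviews. Here $W$ bounds the spread of the degrees, update rates and inward probabilities. The partition is computed in polynomial time from pairwise correlations alone.

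We also show that nonlinear estimators have a real advantage. There are undirected instances with $W\le n$ on which every linear poll loses a factor $\Omega(\log n/\log\log n)$ in sample size. With unrestricted $W$, the loss can be $\Omega(\sqrt n)$.

**Keywords:** sampling, voter model, coalescing random walks, instance optimality

## 1. INTRODUCTION

Interviews are expensive, and friends tend to agree. A pollster who knows the social network should therefore be able to ask fewer people. Huang, Li and Chen [10] made this precise in the *voter model with innate opinions (VIO)*. They computed the pairwise correlations of opinions and reduced the choice of a partition to a graph partitioning problem.

Their guarantees compare partitioned sampling with naive sampling, and leave open how much of the possible saving it captures. Other designs can coordinate their choices across groups. Other estimators can use the pattern of answers to infer where opinions change, exploiting dependencies that pairwise correlations do not record.

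For general opinion distributions, the loss can be large. Place the people in a square array, and let a fair coin decide whether opinions are constant along rows or along columns, with independent values on different lines. A random transversal then finds the average exactly with $\sqrt n$ interviews, while partitioned sampling is exact only when everyone is interviewed. So an optimality theorem has to use the opinion dynamics.

We first define the class of competing polls (Section 2). We then bound the uncertainty that remains even if every interviewee reveals the whole history of her opinion, and show that on undirected networks these histories need to be inspected at only polylogarithmically many times (Section 3). This gives a lower bound for every one-round unbiased poll in terms of a $k$-median cost, which a partition nearly attains (Section 4). Finally, we construct networks on which a nonlinear poll beats all linear ones (Section 5). Proofs are in Appendix A.

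In summary, our contributions are: (a) an instance-by-instance lower bound for one-round unbiased polls with arbitrary estimators in the VIO model; (b) an efficiently computable partition that meets it within a factor polylogarithmic in $nW$ on undirected networks; and (c) a proof that no linear method reduces this factor to a constant or removes its dependence on $W$. We do not prove (b) for directed networks.

**Related work.** The model, the method and its variance formula are from [10]. Godambe and Joshi [8] bound the expected variance of every design-unbiased estimator when the units are independent. Aronow and Lopatto [1] obtain minimax bounds for bounded outcomes, also through an independent prior. For dependent units, Hájek [9] proves that systematic sampling is optimal for a linear estimator under a convex correlogram on a line. Our lower bound allows both network dependence and nonlinear estimators.

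Clustering is an established tool for variance reduction. See Corlay and Pagès [6], Axiotis et al. [2], and the nearest-neighbor method of Leluc et al. [11]. Those results give upper bounds or worst-case rates over a class of functions. Our algorithm belongs to this tradition and sizes its groups in the spirit of Neyman allocation [13]. What is new is the comparison with every one-round unbiased poll on the given instance.

We use the standard duality with coalescing random walks [12]. The idea of controlling time derivatives of symmetric heat kernels through analyticity is also classical; see Davies [7].

## 2. OPINION MODEL AND ONE-ROUND POLLS

Let $V$ be a set of $n\ge2$ people, with edge weights $A_{ij}\ge0$ and degrees $d_i=\sum_jA_{ij}>0$. Innate opinions are independent Bernoulli variables with mean $\mu\in(0,1)$. Person $i$ updates at rate $\lambda_i>0$. With *inward probability* $p_i>0$ she returns to her innate opinion. Otherwise she copies person $j$ with probability $A_{ij}/d_i$. Let $f_i$ be her opinion in steady state, and let $\bar f=\frac1n\sum_if_i$.

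**Definition 1.** *An instance is* undirected *if $A$ is symmetric. It has* spread at most $W\ge2$ *if $d_i/d_j\le W$, $\lambda_i/\lambda_j\le W$ and $p_i\in[1/W,\,1-1/W]\cup\{1\}$ for all $i,j$.*

For example, an unweighted graph with equal rates and all $p_i\in[1/n,1/2]$ has spread at most $n$, whatever its degree distribution.

We use the following description of the steady state [10, Section 3]. Add an absorbing copy $i'$ of each person, and let $V'$ be the set of copies. Tracing updates back in time from $x\in V\cup V'$ gives the *lineage* $(Y^x_t)_{t\ge0}$. It is a Markov chain whose generator $L$ has off-diagonal rates

$$L_{ij}=\lambda_i(1-p_i)A_{ij}/d_i,\qquad L_{ii'}=\lambda_ip_i .$$

Lineages move independently until they meet, and together afterwards. They are independent of the innate opinions, and $f_i$ is the innate opinion at $Y^i_\infty\in V'$.

Write $P_t=e^{tL}$, with limit $P_\infty$, and put

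$$K_{xy}=\mathbb P[Y^x_\infty=Y^y_\infty],\qquad D_{xy}=1-K_{xy}.$$

The matrix $K$ is positive semidefinite, and $D$ satisfies the triangle inequality. For people $i,j$, the entry $K_{ij}$ is the correlation of $f_i$ and $f_j$, and it is computable in polynomial time [10, Theorem 1]. Also $D_{ij}\ge p_ip_j$ for $i\ne j$, since both lineages may begin with an inward step.

**Definition 2.** *A* one-round poll of size $r$ *draws a random seed independent of the opinion process. The seed determines a set $S\subseteq V$ with $|S|\le r$. The estimate $\hat f$ is any real function of the seed and $(f_i)_{i\in S}$. The poll is* unbiased *if, for every opinion vector, the average of $\hat f$ over the seed is $\bar f$. It is* linear *if, for every seed, $\hat f$ is affine in the answers.*

The poll may depend on all parameters of the instance. We measure it by

$$\mathrm{err}(\hat f)=\frac{n^2}{\mu(1-\mu)}\,\mathbb E(\hat f-\bar f)^2 .$$

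For an unbiased poll, this is the expected sample variance of [10], rescaled.

A *complete partition* $\mathcal P=\{V_1,V_2,\dots\}$ defines a linear unbiased poll $\hat f_{part}(\mathcal P)$. It interviews one uniform member of each $V_k$, independently, and gives her weight $|V_k|/n$. By [10, Theorem 3],

$$\mathrm{err}(\hat f_{part}(\mathcal P))=\sum_k\sum_{i,j\in V_k}D_{ij}. \tag{1}$$

Throughout, $\log$ has base two, and

$$H=\lceil\log n\rceil,\qquad \varepsilon=\frac1{512H^2},\qquad \eta=\frac{\min_ip_i^2}{64},\qquad \ell=\ln(1+1/\eta).$$

## 3. VIO MODEL ANALYSIS

### 3.1 Variance Along Lineages

Conditioning on the first jump gives $(LK+KL^{\mathrm T})_{xy}=0$ for $x\ne y$. Hence

$$LK+KL^{\mathrm T}=-\mathrm{diag}(\Gamma),\qquad \Gamma_v=2\sum_{x\ne v}L_{vx}D_{vx}. \tag{2}$$

Here $0\le\Gamma_v\le2\lambda_v$ on $V$, and $\Gamma=0$ on $V'$. One can read $\Gamma_v$ as the rate at which fresh randomness enters at $v$.

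For functions on $(V\times[0,\infty))\cup(V'\times\{\infty\})$, define

$$\langle a,b\rangle=\int_0^\infty\sum_{v\in V}\Gamma_v\,a(v,t)b(v,t)\,dt+\sum_{z\in V'}a(z,\infty)b(z,\infty).$$

A subscript $T\in[0,\infty]$ restricts the inner product and its norm to times $t\le T$. Thus the last sum is included only when $T=\infty$.

A *point* is a pair $y=(x,u)$ of a node and a time, where $u=\infty$ is allowed if $x\in V'$. Person $i$ is identified with $(i,0)$. Define

$$g_y(v,t)=\mathbf 1[u\le t]\,P_{t-u}(x,v),\qquad s_y(T)=\|g_y\|_T^2,\qquad D(i,y)=\sum_wP_u(i,w)D_{wx},$$

reading $P_{t-u}$ as $P_\infty$ when $t=\infty$. The nondecreasing function $s_y$ records the variance that a lineage from $y$ has accumulated. We write $s_y(T-)$ for its left limit, which equals $s_y(T)$ unless $T=\infty$.

**Lemma 1.** *The following hold in every instance.*

*(a) If $y=(x,u)$ and $u\le T<\infty$, then $s_y(T)=1-(P_{T-u}KP_{T-u}^{\mathrm T})_{xx}$. Every point has $s_y(\infty)=1$.*

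*(b) Let $\rho$ be a stopping time for the joint history of the lineages and of any independent seeds. Then $y=(Y^i_\rho,\rho)$ satisfies $\mathbb E\,s_y(T)\le s_i(T)$ for every $T\in[0,\infty]$.*

*(c) For every point $y$, $D_{ij}\le D(i,y)+D(j,y)$. For every $t\in[0,\infty]$, $\mathbb E\,D(i,(Y^i_t,t))=s_i(t-)$.*

To handle nonlinear estimators, we give the pollster more information: the entire lineage of each interviewee. Randomness that enters away from these lineages is still invisible to her, and its variance can be computed exactly.

**Lemma 2.** *Consider any one-round poll, biased or not. Put $X_t=\{Y^j_t:j\in S\}$ and*

$$a_i(v,t)=\mathbb P[Y^i_t=v,\ v\notin X_t].$$

*Then $\mathrm{err}(\hat f)\ge\|\sum_ia_i\|^2$.*

### 3.2 Checkpoints

A lineage contains a continuum of points. We want to keep only a few of them.

**Definition 3.** *Times $0=t_1<\dots<t_N=\infty$ form a* fine set of checkpoints *if, for all people $i$ and all $j<N$,*

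$$s_i(t_{j+1}-)-s_i(t_j)\le\varepsilon\,(s_i(t_j)+\eta).$$

**Lemma 3.** *Every undirected instance with spread at most $W$ has a fine set of $N=O(\log^2n\,\log^3(nW))$ checkpoints.*

This is the only place where symmetry is used. Symmetry gives a bound on $s_i$ at complex times, which prevents a lineage from accumulating its variance in a sudden burst.

## 4. NEAR-OPTIMALITY OF PARTITIONED SAMPLING

Let $M_k$ be the optimal $k$-median cost of the population in the metric $\sqrt D$:

$$M_k=\min_{U\subseteq V,\ 1\le|U|\le k}\ \sum_i\min_{c\in U}\sqrt{D_{ic}} .$$

Our main technical result says that an accurate poll forces this cost to be small.

**Theorem 1.** *Suppose that an instance, directed or not, has a fine set of $N$ checkpoints. Then every unbiased one-round poll of size $r$ satisfies*

$$\mathrm{err}(\hat f)\ \ge\ \frac{M_k^2}{2^{15}H^2N\ell\,r}\qquad\text{for all }k\ge16HNr .$$

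The proof repeats the poll $1,2,4,\dots$ times. By unbiasedness, each doubling halves the error, so Lemma 2 limits the variance carried by the lineages that the sample has not yet met. The lineages met after the next doubling pass through few checkpoint positions, so their contributions must largely reinforce each other. Comparing these two facts bounds the distances from the people to a small set of centers.

Algorithm 4.1 turns centers into a partition. People far from their center go into small groups.

**Algorithm 4.1** Median Partitioning

**Require:** Correlations $K_{ij}$ and a budget $R\ge4H$.

1. If $R\ge n$, return the partition into singletons.
2. Put $k=\lfloor R/(4H)\rfloor$. Find at most $k$ centers whose cost $\hat M$ in the metric $\sqrt D$ is at most $7M_k$.
3. Assign each $i$ to a nearest center $c(i)$. Put $\delta_i=\sqrt{D_{i,c(i)}}$ and $\beta=4\hat M/R$.
4. Let $b_i$ be the largest $b\in\{1,2,4,\dots,2^H\}$ with $b\delta_i\le\beta$, or $1$ if there is none.
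5. Split each class of people with equal $(c(i),b_i)$ into groups of size $b_i$, leaving at most one smaller group.
6. **Output:** the resulting complete partition $\mathcal P$.

Step 2 uses the polynomial-time $6\frac23$-approximation for metric $k$-median of Charikar et al. [5].

**Lemma 4.** *Algorithm 4.1 returns at most $R$ groups, and $\mathrm{err}(\hat f_{part}(\mathcal P))\le1568\,M_k^2/R$ for $k=\lfloor R/(4H)\rfloor$.*

Combining these results gives the main theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any undirected VIO instance with spread at most $W$, and put $\Phi=C\log^4n\,\log^4(nW)$. Given a budget $R\ge\Phi$, Algorithm 4.1 computes in polynomial time a complete partition $\mathcal P$ with at most $R$ groups such that*

$$\mathrm{err}(\hat f_{part}(\mathcal P))\ \le\ \frac{\Phi r}{R}\,\mathrm{err}(\hat f)\ \le\ \mathrm{err}(\hat f)$$

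*for every unbiased one-round poll $\hat f$ of size $r\le R/\Phi$.*

One partition competes with all these polls at once. On such networks, knowing the full joint distribution of opinions is therefore worth at most a factor $\Phi$ in interviews over knowing the pairwise correlations.

## 5. THE ADVANTAGE OF NONLINEAR POLLS

The factor $\Phi$ cannot be made constant, even if partitioned sampling is replaced by the best linear poll.

**Theorem 3.** *For all integers $m\ge6$ and $q\ge1$, there is an undirected instance with $n=q(m^2+m+1)$, $\mu=1/2$ and spread $2^{O(m\log m)}$ with the following property. Some unbiased one-round poll of size $q(2m+2)$ has strictly smaller error than every linear one-round poll of size at most $n/2$, biased or not.*

The two sample sizes differ by a factor of more than $m/4$. For $q=1$ this factor is $\Omega(\sqrt n)$. If $q$ is the spread bound given in the proof, then the spread is at most $n$ and the factor is $\Omega(\log n/\log\log n)$.

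The construction has $m$ chains of followers and $m$ shared news sources. Position $j$ of each chain occasionally listens to source $j$. One interview per chain reveals *whether* that chain has been swayed, and the sources' answers reveal *where*. A linear estimator cannot combine these two pieces of information.

## 6. DISCUSSION

**Adaptive polls.** Theorem 2 needs the restriction to one round. Take an unweighted path with unit rates and $\mu=1/2$, with inward probability $1$ at the ends and $n^{-7}$ elsewhere. Except with probability at most $n^{-4}$, all lineages reach an end, and opinions switch at most once along the path. Binary search, followed by the correction (8) below, gives an unbiased adaptive poll with $O(\log n)$ interviews and error $O(n^{-2})$. But gambler's ruin gives $D_{ij}=\Omega(1/n)$ for $i\ne j$. By (1), every partition into $n/2$ groups has error $\Omega(1)$.

**Biased polls.** Unbiasedness is also needed. Take a star whose center has inward probability $1$ and whose leaves have inward probability $1/2$. Given the center's opinion, the leaves are independent, so one interview gives a biased estimate with error $O(n)$. All distances are at least $1/4$, so a complete partition needs $\Omega(n)$ groups to match this.

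## 7. CONCLUSION AND FUTURE WORK

On undirected VIO instances with polynomial spread, the worst-case sample-size overhead of partitioned sampling over the best one-round unbiased poll lies between $\Omega(\log n/\log\log n)$ and $O(\log^8n)$. The guarantee is asymptotic: our constants are large, and we have not optimized the exponent.

The main open question is whether a polylogarithmic bound holds for directed networks with polynomial spread. Theorem 1 applies to them, but our proof of Lemma 3 does not.

## APPENDIX

## A. MATHEMATICAL PROOFS

**Proof of Lemma 1.** (a) By (2), the derivative of $1-(P_tKP_t^{\mathrm T})_{xx}$ is $\sum_v\Gamma_vP_t(x,v)^2$, and its value at $t=0$ is zero. Since $K$ is the identity on $V'$, its limit is $1-\sum_zP_\infty(x,z)^2$. Adding the terms at time $\infty$ gives $s_y(\infty)=1$.

(b) For $T=\infty$, both sides equal $1$. For finite $T$, the row vector $P_{T-u}(Y^i_u,\cdot)$, $0\le u\le T$, is a bounded martingale. The map $w\mapsto1-wKw^{\mathrm T}$ is concave. Apply optional stopping at $\min(\rho,T)$, Jensen's inequality and (a). The event $\rho\ge T$ contributes zero.

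(c) By the Markov property, $D_{ij}=\mathbb E\,D_{Y^i_uY^j_u}$. For $y=(x,u)$, the triangle inequality through $x$ gives the first claim. For the second,

$$\mathbb E\,D(i,(Y^i_t,t))=\sum_{w,x}P_t(i,w)P_t(i,x)(1-K_{wx})=s_i(t-).\qquad\square$$

**Proof of Lemma 2.** First fix the seed. Let $\zeta_z$, $z\in V'$, be the innate opinions standardized to mean zero and variance one, and put $\tilde f_i=\zeta_{Y^i_\infty}$. Let $\mathcal T$ be the $\sigma$-field generated by the lineages from $S$. Let $\mathcal G$ be generated by $\mathcal T$ and the innate opinions at $X_\infty$. The estimate is $\mathcal G$-measurable. Define

$$e_i=\mathbb E[\tilde f_i\mid\mathcal G]=\sum_{z\in X_\infty}\mathbb P[Y^i_\infty=z\mid\mathcal T]\,\zeta_z,\qquad q_i(v,t)=\mathbb P[Y^i_t=v,\ v\notin X_t\mid\mathcal T].$$

Given $\mathcal T$, a further lineage moves as an independent copy of the chain until it meets a lineage from $S$, and then follows it. Fix $i,j$, possibly equal. Let $Z,Z'$ be two such walks from $i$ and $j$, conditionally independent given $\mathcal T$. Then

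$$\mathbb E[e_ie_j]=\mathbb P[Z_\infty=Z'_\infty\in X_\infty].$$

The lineages from $S$, together with $Z$ and $Z'$, form a finite Markov chain. The drift of $K_{Z_tZ'_t}$ is as follows.

- If $Z_t\ne Z'_t$, the two walks jump independently, and the drift is zero by (2).
- If $Z_t=Z'_t\in X_t$, they move together, and the drift is zero.
- If $Z_t=Z'_t=v\notin X_t$, they jump independently, and the drift is $-\Gamma_v$ by (2).

Dynkin's formula gives

$$\mathbb P[Z_\infty=Z'_\infty]=K_{ij}-\int_0^\infty\sum_v\Gamma_v\,\mathbb E[q_i(v,t)q_j(v,t)]\,dt .$$

Also $\mathbb P[Z_\infty=Z'_\infty\notin X_\infty]=\sum_z\mathbb E[q_i(z,\infty)q_j(z,\infty)]$. Subtracting, we obtain

$$\mathbb E[\tilde f_i\tilde f_j]-\mathbb E[e_ie_j]=\mathbb E\langle q_i,q_j\rangle .$$

Sum over $i$ and $j$. Conditional expectation minimizes squared error, so the error for this seed is at least

$$\mathbb E\,\mathrm{Var}\Big(\sum_i\tilde f_i\,\Big|\,\mathcal G\Big)=\mathbb E\Big\|\sum_iq_i\Big\|^2 .$$

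Now average over the seed and use Jensen's inequality, noting that $\mathbb Eq_i=a_i$. $\square$

**Proof of Lemma 3.** Rescale time so that $\max_i\lambda_i=1$. Then $\Gamma_v\le2$, and absorption occurs at rate at least $W^{-2}$ everywhere in $V$. Fix $i$ and write $s=s_i$. For real $t\ge0$,

$$s'(t)=\sum_v\Gamma_vP_t(i,v)^2\le2e^{-2t/W^2}.$$

Put $t_-=\varepsilon\eta/2$ and $t_+=W^2\ln(W^2/(\varepsilon\eta))$. Then $s$ increases by at most $\varepsilon\eta$ on each of $[0,t_-]$ and $[t_+,\infty)$. It remains to subdivide $[t_-,t_+]$.

Let $V_0=\{v:p_v<1\}$. A person outside $V_0$ has $\Gamma_v=0$, and a lineage that leaves $V_0$ never returns. So we may assume $i\in V_0$ and restrict $L$ to $V_0$.

Put $\pi_v=d_v/(\lambda_v(1-p_v))$. Any two of these numbers have ratio at most $W^3$, and $\pi_vL_{vw}=A_{vw}$ for $v\ne w$. Hence $B_{vw}=\sqrt{\pi_v/\pi_w}\,L_{vw}$ is symmetric. Its eigenvalues are nonpositive, because it is similar to a sub-Markov generator. Thus $s$ extends to an entire function, and for $\operatorname{Re}z\ge0$,

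$$|s'(z)|\le2\sum_{v\in V_0}\frac{\pi_v}{\pi_i}\,|(e^{zB})_{iv}|^2\le2W^3 .$$

Fix $t\in[t_-,t_+]$. On the disc $|z-t|\le t$ we have $|s(z)|\le4W^3t$. Let $Q$ be the Taylor polynomial of $s$ at $t$ of degree

$$d=\lceil\log(4W^3t_+/\eta)\rceil=O(\log(nW)).$$

Cauchy's estimates give $|s-Q|\le4W^3t\,2^{-d}\le\eta$ on $[t/2,t]$. Since $s$ is nonnegative and nondecreasing, $|Q|\le s(t)+\eta$ there.

Markov's polynomial inequality [3] states that a polynomial of degree at most $d$ on an interval of length $b$ satisfies $\max|Q'|\le(2d^2/b)\max|Q|$. Therefore

$$s'(t)=Q'(t)\le\frac{4d^2}{t}\,(s(t)+\eta).$$

Subdivide $[t_-,t_+]$ geometrically, with ratio at most $\exp(\varepsilon/(8d^2))$. On each piece, $s+\eta$ grows by a factor of at most $e^{\varepsilon/2}\le1+\varepsilon$. The subdivision does not depend on $i$. Together with $0$ and $\infty$, it has

$$O\big(d^2\varepsilon^{-1}\ln(t_+/t_-)\big)=O(\log^2n\,\log^3(nW))$$

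checkpoints. $\square$

**Proof of Theorem 1.** Write $\mathcal E=\mathrm{err}(\hat f)$, which we may assume finite.

*Step 1: repeating the poll.* Draw independent copies of the seed. For $0\le h<H$, let $S_h$ be the union of the first $2^h$ samples, and let $S_H=V$. These sets are nested, and $|S_h|\le2^hr$ for all $h\le H$.

Say that $i$ is *caught by level $h$ at time $t$* if $Y^i_t\in\{Y^j_t:j\in S_h\}$. Once caught, she stays caught. Define

$$a_{i,h}(v,t)=\mathbb P[Y^i_t=v\text{ and $i$ is not caught by level $h$ at time }t].$$

Then $g_i\ge a_{i,0}\ge\dots\ge a_{i,H}=0$ pointwise. By unbiasedness, the average of $2^h$ copies of the poll has error $\mathcal E/2^h$. Lemma 2 therefore gives

$$\Big\|\sum_ia_{i,h}\Big\|^2\le\mathcal E/2^h\qquad(0\le h<H). \tag{3}$$

Let $U_h$ be the random set of points $(Y^j_t,t)$ with $j\in S_h$ and $t$ a checkpoint. It has at most $2^hrN$ elements. Define

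$$\psi_y(v,t)=\frac{g_y(v,t)}{\sqrt{s_y(t)+\eta}},\qquad \Psi_h(v,t)=\Big(\mathbb E\sum_{y\in U_h}\psi_y(v,t)^2\Big)^{1/2}.$$

Since $s_y$ increases from $0$ to $1$, we have $\|\psi_y\|^2\le\int_0^1ds/(s+\eta)=\ell$.This bound includes the jump at time $\infty$, whose size is divided by $1+\eta$. Hence

$$\|\Psi_h\|^2\le2^hrN\ell. \tag{4}$$

For each $i$, let $T_i$ be the last checkpoint at which she is caught by level $0$ with probability at most $1/4$. Put $\sigma_i=\sqrt{s_i(T_i)}$. If there is no such checkpoint, put $\sigma_i=0$.

*Step 2: a bound for one person.* We claim that if $\sigma_i^2>\eta$, then

$$\sigma_i\le16\sqrt2\sum_{h<H}\langle a_{i,h},\Psi_{h+1}\rangle. \tag{5}$$

Abbreviate $T=T_i$, $\sigma=\sigma_i$ and $a_h=a_{i,h}$. Let $\tau_h$ be the first time at which $i$ is caught by level $h$. Put $E_h=\{\tau_h<\infty\}$ and $y_h=(Y^i_{\tau_h},\tau_h)$. All lineages are absorbed in finite time, so $E_h$ is also the event of being caught at time $\infty$. The strong Markov property gives

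$$g_i-a_h=\mathbb E[\mathbf 1_{E_h}\,g_{y_h}].$$

For $h=0$ and times up to $T$, only an event of probability at most $1/4$ contributes. The triangle inequality, Cauchy–Schwarz and Lemma 1(b) give $\|g_i-a_0\|_T\le\sigma/2$. Hence $\|a_0\|_T\ge\sigma/2$. Telescoping, and using the pointwise order of the $a_h$,

$$\frac{\sigma^2}4\le\sum_{h<H}\langle a_h+a_{h+1},\,a_h-a_{h+1}\rangle_T\le2\sum_{h<H}\langle a_h,\,g_i-a_{h+1}\rangle_T. \tag{6}$$

Fix $h<H$, and write $\tau=\tau_{h+1}$, $E=E_{h+1}$ and $y=y_{h+1}$. Let $\rho$ be the first checkpoint at or after $\tau$, and put $y^+=(Y^i_\rho,\rho)$. On $E$ we have $y^+\in U_{h+1}$. Splitting time at $\rho$ and using the Markov property again,

$$g_i-a_{h+1}=\mathbb E\big[\mathbf 1_E\,g_y\mathbf 1_{[\tau,\rho)}\big]+\mathbb E\big[\mathbf 1_E\,g_{y^+}\big],$$

where $\mathbf 1_{[\tau,\rho)}$ restricts the time variable.

Consider the first term. The interval $[\tau,\rho)$ lies between consecutive checkpoints, and $T$ is a checkpoint. Definition 3 thus gives

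$$\|a_h\mathbf 1_{[\tau,\rho)}\|_T^2\le\|g_i\mathbf 1_{[\tau,\rho)}\|_T^2\le\varepsilon(\sigma^2+\eta)\le2\varepsilon\sigma^2 .$$

By Cauchy–Schwarz and Lemma 1(b), the first term contributes at most

$$\sqrt{2\varepsilon}\,\sigma\;\mathbb E\sqrt{s_y(T)}\le\sqrt{2\varepsilon}\,\sigma^2=\frac{\sigma^2}{16H}$$

to $\langle a_h,g_i-a_{h+1}\rangle_T$.

We bound the second term pointwise. For $t\le T$, Cauchy–Schwarz and Lemma 1(b) give

$$\mathbb E[\mathbf 1_E\,g_{y^+}(v,t)]\le\big(\mathbb E[s_{y^+}(t)+\eta]\big)^{1/2}\big(\mathbb E[\mathbf 1_E\,\psi_{y^+}(v,t)^2]\big)^{1/2}\le\sqrt2\,\sigma\,\Psi_{h+1}(v,t).$$

Substituting both bounds into (6) yields

$$\frac{\sigma^2}4\le\frac{\sigma^2}8+2\sqrt2\,\sigma\sum_{h<H}\langle a_h,\Psi_{h+1}\rangle,$$

which is (5).

All these functions are nonnegative. Summing (5) over $i$ and applying Cauchy–Schwarz with (3) and (4), we get

$$\sum_{i:\,\sigma_i^2>\eta}\sigma_i\le16\sqrt2\,H\sqrt{2rN\ell\,\mathcal E}. \tag{7}$$

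*Step 3: constructing centers.* We find $U\subseteq V$ with $1\le|U|\le16HNr$ such that

$$\min_{c\in U}D_{ic}\le\begin{cases}32\sigma_i^2&\text{if }\sigma_i^2>\eta,\\ 0&\text{otherwise.}\end{cases}$$

If $T_i=\infty$, then $\sigma_i=1$, and any nonempty $U$ works.

For every other $i$, let $T_i^+$ be the first checkpoint at which she is caught by level $0$ with probability greater than $1/4$. Either $T_i^+=0$, or it is the checkpoint following $T_i$. In both cases, Lemma 1(c) and Definition 3 show that $y=(Y^i_{T_i^+},T_i^+)$ satisfies

$$\mathbb E\,D(i,y)\le2\max(\sigma_i^2,\eta).$$

So $D(i,y)>16\max(\sigma_i^2,\eta)$ has probability at most $1/8$, whereas $y\in U_0$ has probability greater than $1/4$. With probability at least $1/8$, therefore, $U_0$ contains a point within distance $16\max(\sigma_i^2,\eta)$ of $i$.

Take the union of $16H$ independent copies of $U_0$. Since $ne^{-2H}<1$, some outcome contains such a point for all these $i$ simultaneously. Replace each point $y$ by a person $c$ minimizing $D(c,y)$, and call the resulting set $U$. If it is empty, add any person.

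By Lemma 1(c), each such $i$ has a center $c\in U$ with $D_{ic}\le32\max(\sigma_i^2,\eta)$. If $\sigma_i^2\le\eta$, this is less than $\min_jp_j^2$, which forces $c=i$. Thus $U$ has the required property.

Finally, (7) gives $M_k\le128H\sqrt{2rN\ell\,\mathcal E}$ for $k\ge16HNr$. Squaring proves the theorem. $\square$

**Proof of Lemma 4.** The case $R\ge n$ is immediate. Otherwise $k<n$, so $\beta>0$.

There are at most $k(H+1)\le R/2$ classes. A class with $b_i=2^H$ forms a single group. Every person in another class has $1/b_i\le2\delta_i/\beta$. Hence the number of groups is at most

$$R/2+2\hat M/\beta=R .$$

Singletons contribute nothing to (1). In a group with $b_i=b\ge2$, the triangle inequality through the common center gives $D_{ij}\le\delta_i^2+\delta_j^2\le2\beta^2/b^2$. Such a group contributes at most $2\beta^2$. The total is at most

$$2R\beta^2=32\hat M^2/R\le1568M_k^2/R .\qquad\square$$

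**Proof of Theorem 2.** Take the checkpoints from Lemma 3. Since $\ell=O(\log W)$, a sufficiently large absolute constant $C$ gives

$$\Phi\ge1568\cdot2^{15}H^2N\ell .$$

If $R\ge\Phi r$, then $R\ge64H^2Nr$, so $k=\lfloor R/(4H)\rfloor\ge16HNr$. Lemma 4 and Theorem 1 now give the stated inequality. $\square$

**Proof of Theorem 3.** Put $\nu=m^2+m+1\ge43$, $\theta=\nu^{-6}$ and $\Lambda=2\nu^{17}$. The network consists of $q$ disjoint copies of one block.

A block has a root $o$, sources $b_1,\dots,b_m$, and chain members $x_{c,j}$ for $1\le c,j\le m$. Write $x_{c,m+1}=o$. The parameters are as follows, with each undirected edge listed once.

| Person | Rate | Inward probability | Edges and weights |
|---|---|---|---|
| $x_{c,j}$ | $\Lambda^{-j}$ | $1/\Lambda$ | $(1-\theta)\Lambda^j$ to $x_{c,j+1}$, and $\theta\Lambda^j$ to $b_j$ |
| $b_j$ | $\Lambda^{-m-1}$ | $\theta$ | $\Lambda^{m+2}$ to $o$ |
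| $o$ | $1$ | $1$ | |

All degrees lie in $[\Lambda,\Lambda^{m+3}]$, and the spread is at most $\Lambda^{m+2}=2^{O(m\log m)}$.

*An ideal block.* In the ideal block, each non-root person is independently *deviant* with probability $\theta$. The root holds its innate opinion. A source holds its innate opinion if deviant, and otherwise copies the root. The person $x_{c,j}$ copies $b_j$ if deviant, and otherwise copies $x_{c,j+1}$.

Couple this with the true block through each person's first update in backward time. The opinions coincide unless one of the following occurs.

- Of two non-root people with different rates, the slower updates first. This has probability at most $1/\Lambda$ per pair.
- A chain member $x_{c,j}$ first steps inward or to $x_{c,j-1}$. This has probability at most $2/\Lambda$ per person.
- A source first steps to a chain member. This has probability at most $1/\Lambda$ per source.

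Indeed, outside these events, a lineage reaches each non-root person on its path before her first update, and so leaves at that update. The coupling therefore fails with probability at most $2\nu^2/\Lambda=\nu^{-15}$.

*The nonlinear poll.* In each block, interview the root, all sources and all $x_{c,1}$. Form a predicted opinion vector $\hat y$ that equals the answers on these people, and define it elsewhere as follows. Suppose that exactly one source $b_j$ disagrees with the root. Then, in every chain whose member $x_{c,1}$ disagrees with the root, predict that $x_{c,1},\dots,x_{c,j}$ all disagree with it. In all remaining cases, predict agreement with the root.

In the ideal block, $\hat y=f$ whenever at most two people are deviant. To see this, note that a chain member can disagree with the root only if some source $b_j$ disagrees with it and some $x_{c,j}$ is deviant. These are then the only two deviant people, and the prediction rule describes the outcome exactly. In the true block, therefore,

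$$\mathbb P[\hat y\ne f]\le\nu^3\theta^3+\nu^{-15}=2\nu^{-15}.$$

Also interview a uniform member $I$ of the block, chosen in advance, and estimate the block average by

$$\frac1\nu\sum_i\hat y_i+f_I-\hat y_I. \tag{8}$$

This is unbiased for every $f$, with sample variance at most $\mathbf 1[\hat y\ne f]$. Average these estimates over the blocks, choosing $I$ independently in each. The resulting poll has size at most $q(2m+2)$ and error at most

$$4q\nu^2\cdot2\nu^{-15}=8q\nu^{-13}.$$

*Linear polls.* Encode the ideal opinions as signs $y_v\in\{\pm1\}$. Order a block by listing the root, then the sources, then the chain members by decreasing $j$. The conditional mean of $y_v$ given the earlier opinions is $(Fy)_v$, for a strictly lower triangular substochastic matrix $F$. The residuals $\xi=(I-F)y$ are orthogonal.

The residual variance is $1$ at the root and $1-(1-\theta)^2$ at a source. At $x_{c,j}$ it is

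$$4\theta(1-\theta)\,\mathbb P[y_{x_{c,j+1}}\ne y_{b_j}]\ge2\theta^2(1-\theta),$$

because $y_{x_{c,j+1}}$ is independent of the deviance and innate opinion of $b_j$. So all residual variances are at least $\theta^2$.

The squared Frobenius norm of $I-F$ is at most $2\nu$. Hence the ideal correlation matrix has least eigenvalue at least $\theta^2/(2\nu)=\nu^{-13}/2$. The true correlations within a block differ from the ideal ones by at most $2\nu^{-15}$ each, and different blocks are independent. The population's correlation matrix therefore has least eigenvalue at least $\nu^{-13}(1/2-2/\nu)$.

For a fixed seed, a linear poll has the form $c_0+\sum_ic_if_i$, with $c_i=0$ outside the sample. Its error is at least $z^{\mathrm T}Kz$, where $z_i=nc_i-1$. If the sample has size at most $n/2$, then at least $n/2$ entries of $z$ equal $-1$. The error is then at least

$$\frac{q\nu}2\,\nu^{-13}\Big(\frac12-\frac2\nu\Big)=q\nu^{-13}\Big(\frac\nu4-1\Big)>8q\nu^{-13}.\qquad\square$$
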